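\documentclass[10pt]{article}
\usepackage[letterpaper,margin=0.875in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Alg}{\mathbb{A}}
\newcommand{\mom}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Exact Data Shapley for Weighted Nearest Neighbor Regression\\ in Time Independent of the Number of Neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fastest known exact algorithm for the Data Shapley values of weighted $K$-nearest-neighbor (KNN) regression, due to
Lyu and Peng, takes $O(WK^2N)$ arithmetic operations for $N$ sorted training points, $W$ weight levels, real targets
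and the squared loss. Without weights, the cost does not depend on $K$. We prove that it need not depend on $K$ with
weights either: all $N$ values are computed exactly and deterministically in $O(NW\min(K,W)\log^3W)$ operations. For
fixed $W$ this is $O(N)$ for every $K$, which is optimal, whereas the earlier bound grows to $N^3$. The algorithm
replaces the table of subsets by $O(W^3)$ sums that satisfy linear recurrences, and it applies these recurrences in an
order that avoids their singularities. If the weights are monotone in the distance, as for a rounded Gaussian kernel,
then $O(N\log 2K+KW^2\min(K,W)\log^3W)$ operations suffice. On a large training set, weighted values then cost
asymptotically no more than sorting. Both bounds also hold for soft-label classification.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Data Shapley \citep{ghorbani} measures the worth of a training point by its Shapley value \citep{shapley} in a game
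whose payoff is the quality of the trained model. The definition involves every subset of the training data, and few
models are known for which it can be evaluated exactly. Nearest neighbor models are the main example.

\textbf{KNN-Shapley.} For unweighted KNN, the algorithm of \citet{jia} sorts the $N$ points by their distance to the
query and finishes in $O(N)$ further operations, whatever the number $K$ of neighbors. This uniformity matters, because
the consistency theory of KNN regression lets $K$ grow with $N$ \citep{stone}.

\textbf{Weighted KNN.} For general weights, \citet{jia} need $O(N^K)$ time. \citet{wang} put the weights on $W$ levels
and reached $O(WK^2N^2)$ for hard-label classification. \citet{lyu} then treated regression with real targets and the
squared loss in $O(WK^2N)$ time. Their algorithm maintains a table with $K$ rows, one per subset size, and about $KW$
columns, one per total weight, and it updates the whole table for every point. We know of no faster exact algorithm.
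Even with two weight levels, the bound is $N^2$ for $K=\sqrt N$ and $N^3$ for $K=\Theta(N)$.

\begin{table}[t]
\caption{Operations needed for all $N$ exact values of one query, after sorting. Earlier bounds are above the line and
new ones below it. Regression is with real targets and the squared loss.}
\label{tab:landscape}
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
KNN model and utility & Time & Source\\
\midrule
Unweighted & $O(N)$ & \citet{jia}\\
Weighted, hard label & $O(WK^2N^2)$ & \citet{wang}\\
Weighted regression, soft or hard label & $O(WK^2N)$ & \citet{lyu}\\
\midrule
Weighted regression, soft label & $O(NW\min(K,W)\log^3W)$ & Theorem~\ref{thm:main}, Corollary~\ref{cor:class}\\
\quad fixed $W$, every $K$ & $O(N)$ & Theorem~\ref{thm:main}\\
\quad monotone weights & $O(N\log 2K+KW^2\min(K,W)\log^3W)$ & Theorem~\ref{thm:runs}\\
Weighted, hard label & $O(NWK\log(WK))$ & Corollary~\ref{cor:class}\\
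\bottomrule
\end{tabular}
\end{table}

\textbf{This paper.} We remove the dependence on $K$. The Shapley value never asks for a single entry of the table. It
asks for sums along a row, in which an entry is divided by the square of its total weight. A differential equation for
the rows gives recurrences among such sums, so that $O(W^3)$ of them can be carried from point to point without the
table. Fast polynomial arithmetic then processes $W$ points for nearly the price of one. The recurrences sometimes call
for a division by zero, and the last step is a route that avoids every such division. Table~\ref{tab:landscape} lists
the resulting bounds.

\textbf{Exact values in time independent of $K$ (Section~\ref{sec:exact}).} Under the hypotheses of
\citet[Theorem~1]{lyu}, we compute all values in $O(NW\min(K,W)\log^3W)$ time. The gain is a factor of order $K/\log W$
for $K\le5W$, where one logarithm suffices, and of order $K^2/(W\log^3W)$ for larger $K$. For $K=O(\log W)$ this bound
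brings no gain.

\textbf{Monotone weights (Section~\ref{sec:runs}).} When the weight decreases with the distance, the sorted points form
at most $W$ stretches of equal weight. Only $K$ points of each stretch need the general algorithm, and the others cost
$O(\log2K)$ each. The factor $WK^2$ in front of $N$ thus becomes $\log 2K$.

\section{Preliminaries}
\label{sec:prelim}

\textbf{Data Shapley.} The training points $D=\{z_1,\dots,z_N\}$ are numbered by increasing distance to one query, with
ties in a fixed order, and $D_e=\{z_1,\dots,z_e\}$. Under a utility $v$ on the subsets of $D$, the value of $z_i$ is
\[
\phi_i=\sum_{S\subseteq D\setminus\{z_i\}}c_N(|S|)\bigl[v(S\cup\{z_i\})-v(S)\bigr],
\qquad c_e(s)=\frac{s!\,(e-1-s)!}{e!}.
\]

\textbf{Weighted KNN regression.} Point $z_j$ has an integer weight $a_j\in\{1,\dots,W\}$, its \emph{level}, and a real
target $y_j$. The query has the target $y^{(\val)}$. Put $r_j=a_j(y_j-y^{(\val)})$, and let $A(C)$ and $R(C)$ be the
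sums of $a_j$ and of $r_j$ over a set $C$. A nonempty subset $S$ predicts the weighted mean of the targets in $N_K(S)$,
the set of its $\min(K,|S|)$ nearest points. Its negative squared error is
\begin{equation}
v(S)=-R(N_K(S))^2/A(N_K(S))^2,
\label{eq:utility}
\end{equation}
and $v(\emptyset)$ is any given number. Without loss of generality $W\ge2$ and $K\le N$. We write $B=\min(K,W)$.

\textbf{Running times.} Like \citet{lyu}, we count exact arithmetic operations at unit cost, and space in stored
numbers. We use two standard results.
\begin{itemize}
\item The product of two polynomials of degree $d$, and the first $d$ terms of the inverse or the exponential of a
power series, take $O(d\log d)$ operations. Evaluating a polynomial of degree $d$ at $d+1$ points, or interpolating it
from distinct points, takes $O(d\log^2d)$ \citep{brent,mca}. Products in two variables reduce to one variable by
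Kronecker substitution. These bounds use roots of unity as constants; with rational constants only, they grow by a
factor $\log\log d$ \citep{cantor}.
\item If a fixed sequence of $L$ arithmetic operations computes a function, then $O(L)$ operations and space compute
all its first partial derivatives \citep{baur}.
\end{itemize}
We write $[u^k]P$ for the coefficient of $u^k$ in $P$, and $\theta_u=u\,\partial/\partial u$.

\section{A Few Rows of the Table Are Enough}
\label{sec:setup}

How much of the table do the next few points need? This section shows that $W$ points need only sums along $O(W)$ rows,
and that these rows can be chosen to depend on the weights alone.

\textbf{The values as a gradient.} Give each point a real variable $\delta_j$, its \emph{mark}, and let $\delta(C)$ be
the sum of the marks in $C$. For $0\le k\le K$ define
\[
F(k,e)=\sum_{C\subseteq D_e,\ |C|=k}v(C),\qquad X(k,e)=\sum_{C\subseteq D_e,\ |C|=k}v(C)\,\delta(C).
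\]

\begin{proposition}
\label{prop:grad}
Let $v$ be any utility with $v(S)=v(N_K(S))$, and put
$\Psi=\sum_{s=0}^{K-1}c_N(s)[X(s+1,N)+X(s,N)]+\sum_{e=K+1}^{N}c_e(K)X(K,e)$. Then
\[
\phi_i=\frac{\partial\Psi}{\partial\delta_i}-\sum_{s=0}^{K-1}c_N(s)F(s,N)
-\sum_{e=\max(i,K+1)}^{N}c_e(K)\bigl[F(K,e)-F(K,e-1)\bigr].
\]
Consequently, if a sequence of $L$ operations, chosen independently of the marks, computes $X(K,e)$ for $K\le e\le N$
and $X(k,N)$ for $1\le k\le K$, then all $N$ values take $O(L+N)$ operations.
\end{proposition}

In words, differentiation singles out the sets that contain $z_i$, for all $i$ at once. It remains to sum over row $K$
for every prefix of the data, and over every row for the full data.

\textbf{The table as a polynomial.} We compute in the algebra
$\Alg=\mathbb{R}[\eps,\eta,\sigma]/(\eps^3,\eta^2,\sigma^2)$. It has dimension $12$, so an operation in it costs
$O(1)$. For a set $G$ of points let
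\[
q_a=ux^a,\qquad \rho_j=\exp(\eps r_j+\eta\delta_j)\in\Alg,\qquad P_G(u,x)=\prod_{z_j\in G}(1+\rho_jq_{a_j}).
\]
The exponent of $u$ records the size of a subset and that of $x$ its total weight. Let $\mom{\cdot}$ be the
$\Alg$-linear map on $\Alg[x]$ with $\mom{1}=0$ and $\mom{x^\omega}=1/(\omega+\sigma)=1/\omega-\sigma/\omega^2$ for
$\omega\ge1$. Put $Y(k,G)=\mom{[u^k]P_G}$. For $1\le k\le K$, expanding the product and using~\eqref{eq:utility} gives
\begin{equation}
Y(k,G)=\sum_{C\subseteq G,\ |C|=k}\frac{\exp(\eps R(C)+\eta\delta(C))}{A(C)+\sigma},
\qquad X(k,e)=2\,[\eps^2\eta\sigma]\,Y(k,D_e).
\label{eq:Y}
\end{equation}

\textbf{Windows.} Call a series in $u$ \emph{graded} if, for every $j$, its coefficient of $u^j$ is a polynomial in $x$
of degree at most $jW$. The \emph{$(k,d)$-window} of a polynomial $P$ is the array
\[
w(j,s)=\mom{x^s\,[u^{k-j}]P},\qquad 0\le j\le d,\quad 0\le s\le jW,
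\]
where rows with $j>k$ are zero. It has $O(Wd^2)$ entries, however large $k$ is.

\begin{lemma}
\label{lem:window}
Given the $(k,d)$-window of $P$, with $d\ge1$, each of the following takes $O(Wd^2\log(Wd))$ operations.
\begin{enumerate}
\item[(a)] For a graded polynomial $Q$ of degree at most $d'\le d$ in $u$, compute the $(k,d-d')$-window of $PQ$.
\item[(b)] For at most $d$ factors $f_1,f_2,\dots$ of the form $1+\rho q_a$, compute $\mom{[u^k]Pf_1\cdots f_t}$ for
every $t$.
\end{enumerate}
\end{lemma}

\textbf{Taking the targets out.} The \emph{statistics} of a set $G$ are, for each level, the six sums of
$r_j^{\alpha}\delta_j^{\beta}$ over its points of that level, with $0\le\alpha\le2$ and $0\le\beta\le1$. Adding or
removing a point updates them in $O(1)$ operations. A \emph{histogram} is a vector $n=(n_1,\dots,n_W)$ of nonnegative
integers. We put
\[
|n|=\sum_an_a,\qquad Z_n=\prod_{a=1}^W(1+q_a)^{n_a}.
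\]
The \emph{core} of $G$ is the histogram $n_a=\max(\ell_a-3,0)$, where $\ell_a$ counts the points of level $a$ in $G$.

\begin{lemma}
\label{lem:core}
From the statistics of $G$, the series $P_G$ modulo $u^{d+1}$ is computed in $O(Wd^2\log(Wd))$ operations for any
$d\ge1$. Moreover $P_G=Z_nU_G$, where $n$ is the core of $G$ and $U_G$ is a graded polynomial of degree at most $3W$ in
$u$. It is computed from the statistics in $O(W^3\log W)$ operations.
\end{lemma}

In words, three points per level can carry the targets and marks of all the others. By the two lemmas, the
$(K,4W)$-window of $Z_n$ gives the $(K,W)$-window of $P_G$, and this serves the next $W$ points.

\section{Exact Values in Time Independent of \texorpdfstring{$K$}{K}}
\label{sec:exact}

We need one window of $Z_n$ for every $W$ points. We obtain these windows in three steps: a state of $O(W^3)$ numbers
that satisfies a recurrence (Section~\ref{sec:state}), fast moves between states (Section~\ref{sec:moves}), and a route
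through the states on which every move is allowed (Section~\ref{sec:route}).

\subsection{A State of Bounded Size}
\label{sec:state}

For a histogram $n$ and a row $k\ge0$ let
\[
p_k=[u^k]Z_n,\qquad h_{a,k}=[u^k]\frac{Z_n}{1+q_a},\qquad m_a(s)=\mom{x^sh_{a,k}}.
\]
The quotient is a power series in $u$, so it is defined also for $n_a=0$. Each $h_{a,k}$ is a polynomial in $x$ that is
divisible by $x^k$. The \emph{state at $(k,n)$} is the array of the $m_a(s)$ with $1\le a\le W$ and $0\le s\le4W^2$.

A recurrence extends a state beyond this range of $s$. For example, for $W=2$ it reads
\begin{align*}
(s+1+k+n_2+\sigma)\,m_1(s+1)-n_2\,m_2(s+1)&=(s+k+\sigma)\,m_1(s),\\
(s+1+2k+\sigma)\,m_2(s+1)&=(s+2k-n_1+\sigma)\,m_2(s)+n_1\,m_1(s).
\end{align*}
For positive $s$ it can always be solved towards larger $s$. Towards smaller $s$ it fails when $s+2k-n_1=0$. In general
the relevant numbers are
\begin{equation}
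\gamma_0(k,n)=k-|n|+1,\qquad \gamma_a(k,n)=ak-\sum_{b<a}(a-b)\,n_b\quad(1\le a\le W).
\label{eq:gamma}
\end{equation}
Call $(k,n)$ \emph{free} if none of $\gamma_0,\dots,\gamma_W$ lies in $[1,W^2]$. Since $\gamma_1=k$, a free pair with
$k\ge1$ has $k>W^2$.

\begin{lemma}
\label{lem:extend}
From the state at $(k,n)$, all $m_a(s)$ with $0\le s\le5W^2$ are computed in $O(W^3\log^2W)$ operations. If $(k,n)$ is
free and $k\ge1$, so are those with $-W^2\le s<0$.
\end{lemma}

\subsection{Moving by \texorpdfstring{$W$}{W} Rows at Once}
\label{sec:moves}

Changing the row by $W$ uses up $W^2$ values of $s$, and Lemma~\ref{lem:extend} supplies them.

\begin{lemma}
\label{lem:moves}
Each of the following \emph{moves} takes $O(W^3\log^2W)$ operations.
\begin{enumerate}
\item \emph{Start.} Compute the state at $(0,n)$.
\item \emph{Climb.} From the state at $(k,n)$ compute the state at $(k+W,n')$, where $n'\ge n$ entrywise and
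$|n'|\le|n|+W$. The move also returns $\mom{x^s[u^{k+j}]Z_n}$ for $1\le j\le W$ and $0\le s\le4W^2$.
\item \emph{Descent.} From the state at a free pair $(k,n)$ with $k\ge1$ compute the state at $(k-W,n)$.
\end{enumerate}
\end{lemma}

In words, $W$ points can always be added at the price of going up $W$ rows. Coming back down requires a free pair.

\subsection{A Route around the Singularities}
\label{sec:route}

If every pair were free, we could stay near row $K$ by alternating descents and climbs. But a number $\gamma_a$ can
enter $[1,W^2]$ and remain there for most of the input. Two observations deal with this. First, every $\gamma_a$ is
monotone in $k$ and $n$. Once we have switched to a row where it is negative or zero, it never obstructs again, so at
most $W+1$ switches occur. Second, the states after the switches can be reached from row $0$ by climbs alone, and these
climbs can be shared in a binary tree.

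\begin{lemma}
\label{lem:route}
Let $n^0\le n^1\le\dots\le n^T$ be histograms with $|n^{t+1}|\le|n^t|+W$, and let $\kappa^*\ge0$ be an integer. The
states at $(\kappa^*W,n^t)$ for all $0\le t\le T$ are computed with $O((T+\kappa^*+1)\log W)$ moves.
\end{lemma}

Together the lemmas give the sums that Proposition~\ref{prop:grad} asks for.

\begin{proposition}
\label{prop:segment}
Suppose we are given the statistics of a set $G$ and a list of $M\ge0$ further points. Let $G_t$ be $G$ with the first
$t$ of them added. Then $Y(K,G_t)$ for $0\le t\le M$ and $Y(k,G)$ for $1\le k\le K$ are computed in
$O((M+K)\,WB\log^3W)$ operations, whose sequence depends only on $K$, $W$ and the levels. For $K\le5W$, the factor
$\log^3W$ can be replaced by $\log W$.
\end{proposition}

\begin{theorem}
\label{thm:main}
Consider weighted KNN regression with weights on $W\ge2$ levels, real targets and the squared loss. After sorting, a
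deterministic algorithm computes all $N$ Shapley values exactly in
\[
O\bigl(NW\min(K,W)\log^3W\bigr)\ \text{time}\qquad\text{and}\qquad O\bigl(N+W\min(K,W)^2\log W\bigr)\ \text{space}.
\]
For $K\le5W$ the time is $O(NWK\log W)$.
\end{theorem}

The constants are absolute, and the levels may occur in any order. For fixed $W$, time and space are $O(N)$ uniformly
in $K$. This is optimal, since there are $N$ outputs.

\textbf{Relation to earlier derivations.} Proposition~\ref{prop:grad} rearranges the formula of
\citet[Proposition~1]{lyu}, and the three powers of $\eps$ encode the three numbers that they keep in each table entry.
The case $K\le5W$ combines these ideas with known techniques for generating functions. Evaluating a hypergeometric
polynomial such as $p_k$ by recurrences in its parameters is also known \citep{goto,tachibana}. There $x$ is fixed,
whereas $p_k$ has degree up to $kW$ in $x$, so evaluating it pointwise would leave a factor $K$. What removes this
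factor is the bounded state of row sums, with its fast moves and its route (Appendix~\ref{app:related}).

\subsection{Classification}

For soft labels, the utility of a nonempty $S$ is the fraction of the weight of $N_K(S)$ that belongs to the class of
the query. For hard labels with two classes, it is $1$ if this fraction is at least $1/2$ and $0$ otherwise.
\citet{lyu} obtain $O(WK^2N)$ for both.

\begin{corollary}
\label{cor:class}
Theorem~\ref{thm:main} holds for the soft-label utility with any number of classes. For the hard-label utility with two
classes, all $N$ values are computed exactly in $O(NWK\log(WK))$ time after sorting.
\end{corollary}

\section{Monotone Weights}
\label{sec:runs}

A \emph{run} is a maximal stretch of consecutive points with the same level. Rounding a decreasing kernel to $W$ levels
produces at most $W$ runs. If $t$ identical points are added to a set, its sum over the $K$-subsets is a polynomial in
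$t$ of degree at most $K$, so $K+1$ values determine it. The targets and marks in a run are not identical, but they
enter only through the first three differences of this polynomial.

\begin{theorem}
\label{thm:runs}
If the sorted points form $J$ runs, all $N$ Shapley values under the squared loss or the soft-label utility are
computed exactly in $O(N\log2K+JKW\min(K,W)\log^3W)$ time after sorting. For weights that are monotone in the distance,
this is
\[
O\bigl(N\log2K+KW^2\min(K,W)\log^3W\bigr).
\]
\end{theorem}

In words, the number of weight levels affects only an additive term that does not grow with $N$. Once
$N\ge KW^2\min(K,W)\log^3W$, the whole computation takes $O(N\log N)$ time including the sort, as for unweighted KNN.

\section{Conclusion}

Exact Data Shapley values of weighted KNN regression need $O(W^2\log^3W)$ operations per point for every $K$, and
$O(\log2K)$ per point on large training sets with monotone weights. These are bounds on arithmetic operations. The
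exact values themselves can be long \citep[Theorem~3]{lyu}. We have not implemented the algorithms and make no claim
about their accuracy in floating point. It remains open whether $W^2$ can be lowered to $W$, and whether hard labels
admit a bound independent of $K$.

\appendix
\numberwithin{equation}{section}

\section{Related Work}
\label{app:related}

\textbf{KNN-Shapley.} The closest work is \citet{lyu}, whose game and cost model we keep. They also write $1/A^2$ as an
integral and approximate it by quadrature. Our map $\mom{\cdot}$ is a formal version of the related integral
$1/(\omega+\sigma)=\int_0^1x^{\omega+\sigma-1}dx$, and we evaluate it exactly. \citet{zhang25} reach near-linear time
for a different game, defined by duplicating points, and \citet{zhang26} treat Banzhaf values of KNN classifiers.

\textbf{Generating functions.} Their use for the Shapley value goes back to \citet{mann}, and the use of partial
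derivatives to \citet{owen}. Fast power series arithmetic is applied to weighted voting by \citet{kakimura}, and product
trees to plurality voting by \citet{sarpe}. Computing a subset-sum product as the exponential of its logarithm, as in
Lemma~\ref{lem:core}, is the method of \citet{jin}; \citet{bhati} use it with a second variable for the size. The
recursion in Lemma~\ref{lem:window} is a transposed product tree in the sense of \citet{bostan}.

\textbf{Hypergeometric recurrences.} The polynomial $p_k$ is a specialization of the normalizing constant for
$2\times W$ contingency tables, which is expressed by Lauricella's function $F_D$. The identities~\eqref{eq:ode}
and~\eqref{eq:contig} below are forms of its classical differential system and contiguity relations \citep{goto}.
Iterating such relations is the difference holonomic gradient method \citep{ohara,tachibana}. Passing from a
differential equation to a recurrence for moments by integration by parts is classical too. We solve that recurrence by
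relaxed multiplication \citep{hoeven}. We derive these identities directly, since we need them at integer parameters.

\section{Proofs for Section~\ref{sec:setup}}

\subsection{Proof of Proposition~\ref{prop:grad}}

For every utility with $v(S)=v(N_K(S))$, \citet[Proposition~1]{lyu} prove
\begin{align}
\phi_i={}&\sum_{s=0}^{K-1}c_N(s)\sum_{\substack{S\subseteq D\setminus\{z_i\}\\|S|=s}}\bigl[v(S\cup\{z_i\})-v(S)\bigr]
\notag\\
&+\sum_{e>\max(i,K)}c_e(K)\sum_{\substack{C\subseteq D_{e-1}\setminus\{z_i\}\\|C|=K-1}}
\bigl[v(C\cup\{z_i\})-v(C\cup\{z_e\})\bigr].
\label{eq:twosums}
\end{align}
Let $F_i(k,e)=\partial X(k,e)/\partial\delta_i$. This is the part of $F(k,e)$ that comes from sets containing $z_i$.
The inner sum in the first line of~\eqref{eq:twosums} is $F_i(s+1,N)+F_i(s,N)-F(s,N)$.

For the second line put $V_e=F(K,e)-F(K,e-1)$, the total utility of the $K$-sets whose farthest point is $z_e$. The
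terms $v(C\cup\{z_i\})$ sum to $F_i(K,e-1)$. The terms $v(C\cup\{z_e\})$ sum to $V_e-[F_i(K,e)-F_i(K,e-1)]$. So the
inner sum is $F_i(K,e)-V_e$. For $e=i>K$ this expression is zero, and for $e<i$ we have $F_i(K,e)=0$. The second line is
therefore
\[
\sum_{e>K}c_e(K)F_i(K,e)-\sum_{e\ge\max(i,K+1)}c_e(K)V_e,
\]
which proves the formula.

For the cost, set all marks to $1$. Then $F(k,e)=X(k,e)/k$ for $k\ge1$, while $F(0,N)=v(\emptyset)$. The coefficients,
the sum $\Psi$ and the suffix sums over $e$ take $O(N)$ further operations. The gradient of $\Psi$ takes $O(L+N)$ by
the theorem of \citet{baur}.\qed

\subsection{Proof of Lemma~\ref{lem:window}}

For (a), write $Q=\sum Q_{j',s'}u^{j'}x^{s'}$. The new window is
\[
w'(j,s)=\sum_{j',s'}Q_{j',s'}\,w(j+j',s+s').
\]
Every entry used exists, because $j+j'\le d$ and $s+s'\le(j+j')W$. These sums are coefficients of the product of
$\sum w(j,s)u^jx^s$ with $Q(1/u,1/x)$. Both factors fit in a box of size $(d+1)\times(dW+1)$, which gives the cost.

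For (b), restrict the window so that $d$ is the number of factors. The answer for $t=0$ is $w(0,0)$, and the case $d=1$
follows from (a). For $d\ge2$, put $d'=\lfloor d/2\rfloor$. Treat the first $d'$ factors recursively with the
$(k,d')$-window of $P$. Treat the others recursively with the $(k,d-d')$-window of $Pf_1\cdots f_{d'}$, which (a)
provides. All products of factors needed come from one product tree. At depth $i$, both the tree and the recursion have
at most $2^i$ nodes, each of cost $O(W(d/2^i)^2\log(Wd))$. The sum over $i$ is geometric.\qed

\subsection{Proof of Lemma~\ref{lem:core}}

Taking logarithms gives
\begin{equation}
\log P_G=\sum_{i\ge1}\frac{(-1)^{i-1}}{i}\,u^i\sum_{a=1}^Wx^{ai}\sum_{z_j\in G,\ a_j=a}\rho_j^{\,i}.
\label{eq:log}
\end{equation}
Since $\rho_j^i=(1+i\eps r_j+i^2\eps^2r_j^2/2)(1+i\eta\delta_j)$, each innermost sum follows from the statistics in
$O(1)$ operations. We exponentiate by Newton iteration in $u$. The iteration uses sums, products, truncations and
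multiplications of coefficients by rational numbers, and all of these preserve graded series. A product of graded
series modulo $u^{d+1}$ costs $O(Wd^2\log(Wd))$. The precision doubles in each round, so the whole iteration has the
same order of cost.

Now take $\ell$ points of level $a$, and let $\lambda_i$ be the $i$-th elementary symmetric polynomial in their numbers
$\rho_j-1$. These numbers lie in the ideal $(\eps,\eta)$, whose fourth power is zero. Hence $\lambda_i=0$ for $i\ge4$.
Writing $1+\rho_jq_a=(1+q_a)+(\rho_j-1)q_a$ and expanding, we get
\begin{equation}
\prod_j(1+\rho_jq_a)=\sum_{i=0}^{\min(3,\ell)}\lambda_i\,q_a^i\,(1+q_a)^{\ell-i}.
\label{eq:level}
\end{equation}
This is $(1+q_a)^{\max(\ell-3,0)}$ times a polynomial in $q_a$ of degree at most $3$. The product over the levels gives
$P_G=Z_nU_G$. The logarithm of $U_G$ is~\eqref{eq:log} with $n_a$ subtracted from the innermost sum. So the same
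exponentiation with $d=3W$ computes $U_G$.\qed

\section{Proofs for Section~\ref{sec:exact}}

\subsection{The Recurrence: Proof of Lemma~\ref{lem:extend}}

\textbf{A differential equation.} Let $H_a=Z_n/(1+q_a)$. The derivation $\theta_x-a\theta_u$ sends $q_b$ to
$(b-a)q_b$, and in particular $q_a$ to $0$. Also $H_a-H_b=(1-x^{a-b})\,H_a\,q_b/(1+q_b)$. Therefore
\[
(\theta_x-a\theta_u)H_a=\sum_{b\ne a}(b-a)\,n_b\,\frac{q_b}{1+q_b}\,H_a
=\sum_{b\ne a}(b-a)\,n_b\,\frac{H_a-H_b}{1-x^{a-b}}.
\]
To clear the denominators, put $\nu=W(W-1)/2$ and
\[
\Delta(x)=\prod_{d=1}^{W-1}(x^d-1),\qquad
\Gamma_d(x)=\frac{d\,\Delta(x)}{1-x^{-d}}\quad(0<|d|<W),\qquad\Gamma_0=0.
\]
These are polynomials of degree at most $\nu$. Write $\Delta_t$ and $\Gamma_{d,t}$ for their coefficients of $x^t$. For
$d>0$ we have $\Gamma_d=dx^d\Delta/(x^d-1)$ and $\Gamma_{-d}=d\Delta/(x^d-1)$. Hence, for all $|d|<W$,
\begin{equation}
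\Delta(1)=0,\quad\Delta_\nu=1,\quad\Delta_0=\pm1,\quad\Gamma_{d,\nu}=\max(d,0),\quad\Gamma_{d,0}=\Delta_0\min(d,0).
\label{eq:ends}
\end{equation}
Taking the coefficient of $u^k$ in the differential equation gives
\begin{equation}
\Delta\cdot(\theta_x-ak)\,h_{a,k}=\sum_bn_b\,\Gamma_{b-a}\,(h_{a,k}-h_{b,k}).
\label{eq:ode}
\end{equation}

\textbf{The recurrence.} If $\omega+s\ge1$, then $\omega/(\omega+s+\sigma)=1-(s+\sigma)/(\omega+s+\sigma)$. As $x^k$
divides $h_{a,k}$, it follows that
\[
\mom{x^s\theta_xh_{a,k}}=h_{a,k}(1)-(s+\sigma)\,m_a(s)\qquad\text{for every integer }s\ge1-k.
\]
Multiply~\eqref{eq:ode} by $x^s$ and apply $\mom{\cdot}$. The terms $h_{a,k}(1)$ cancel, because $\Delta(1)=0$. For
$s\ge1-k$ and every $a$ we obtain
\begin{equation}
\sum_{t=0}^{\nu}\Bigl[\Delta_t\,(s+t+ak+\sigma)\,m_a(s+t)
+\sum_bn_b\,\Gamma_{b-a,t}\,\bigl(m_a(s+t)-m_b(s+t)\bigr)\Bigr]=0.
\label{eq:rec}
\end{equation}

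\textbf{Solving for one column.} Call $m(i)=(m_1(i),\dots,m_W(i))$ column $i$. For a new column $i>4W^2$,
use~\eqref{eq:rec} with $s=i-\nu\ge1$. By~\eqref{eq:ends}, the term $t=\nu$ is
\[
\Bigl(i+ak+\sum_{b>a}(b-a)n_b+\sigma\Bigr)m_a(i)-\sum_{b>a}(b-a)\,n_b\,m_b(i).
\]
The other terms involve earlier columns only. The system is triangular. Its diagonal entries are positive integers plus
$\sigma$, so they are invertible in $\Alg$.

For a new column $-W^2\le i<0$ at a free pair with $k\ge1$, use $s=i$. This is allowed because $k>W^2$. The term $t=0$
is
\[
\Delta_0\Bigl[\bigl(i+\gamma_a(k,n)+\sigma\bigr)m_a(i)+\sum_{b<a}(a-b)\,n_b\,m_b(i)\Bigr].
\]
This system is triangular too, and $i+\gamma_a\ne0$ because the pair is free. In both cases, once the sum of the other
terms is known, the column takes $O(W)$ operations: substitute in the order of $a$, keeping running sums of $n_b$,
$bn_b$, $n_bm_b(i)$ and $bn_bm_b(i)$.

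\textbf{Running time.} Multiplying or dividing by $x^d-1$ takes $O(W^2)$ operations, so $\Delta$ and all $\Gamma_d$ take
$O(W^3)$. The polynomials $\bar\Gamma_a=\sum_bn_b\Gamma_{b-a}$ take one convolution of length $O(W)$ for each $t$, in
total $O(W^3\log W)$.

Consider what $\ell$ consecutive known columns contribute to the equations of the next $\ell$ columns, in either
direction. Only $O(\ell)$ consecutive indices $t$ occur. By~\eqref{eq:rec}, the contribution has three parts:
\begin{itemize}
\item for each $a$, a convolution of the sequence $(i+ak+\sigma)m_a(i)$ with coefficients of $\Delta$;
\item for each $a$, a convolution of the sequence $m_a(i)$ with coefficients of $\bar\Gamma_a$;
\item one two-dimensional convolution of the array $n_bm_b(i)$ with the array $\Gamma_{d,t}$, since $\Gamma_{b-a,t}$
depends on $a$ and $b$ only through $b-a$.
\end{itemize}
Together they cost $O(W\ell\log(W\ell))$. First add the contribution of the given state to all new equations, with
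$\ell=O(W^2)$. Then compute the $W^2$ new columns recursively: solve the first half, add its contribution to the
equations of the second half, and solve the second half. There are $O(\log W)$ depths, each of cost
$O(W^3\log W)$.\qed

\subsection{The Moves: Proof of Lemma~\ref{lem:moves}}

Since $h_{a,0}=1$, a start only writes down the numbers $m_a(s)=\mom{x^s}$. For the other moves, compare coefficients in
$(1+q_a)H_a=Z_n$ and in $\theta_uZ_n=\sum_an_aq_aH_a$. For $i\ge1$ this gives
\begin{equation}
h_{a,i}+x^ah_{a,i-1}=p_i,\qquad i\,p_i=\sum_an_ax^ah_{a,i-1},\qquad(|n|-i)\,p_i=\sum_an_ah_{a,i}.
\label{eq:contig}
\end{equation}
The third identity follows from the first two.

\textbf{A move is a matrix of small degree.} Let $h=(h_{1,k},\dots,h_{W,k})$. For a climb, use the second and then the
first identity of~\eqref{eq:contig} for $i=k+1,\dots,k+W$. They express $p_{k+j}$ and $h_{a,k+j}$ as combinations of the
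entries of $h$, with coefficients that are polynomials in $x$ of degree at most $jW$. The polynomial $Q=Z_{n'-n}$ is
graded and has degree at most $W$ in $u$. The polynomials behind the new state are
\[
[u^{k+W}]\,QH_a=\sum_{j=0}^{W}\bigl([u^{W-j}]Q\bigr)\,h_{a,k+j}.
\]
So these $W$ polynomials and $p_{k+1},\dots,p_{k+W}$ form a vector $L(x)h$, where $L(x)=\sum_tL_tx^t$ is a matrix with
exponents $0\le t\le W^2$.

For a descent, use the third and then the first identity for $i=k,k-1,\dots,k-W+1$. A divisor $|n|-i$ could vanish only
if $\gamma_0\in[1,W]$, which is excluded at a free pair. Thus $(h_{a,k-W})_a=L(x)h$ for a matrix with exponents
$-W^2\le t\le0$.

In both cases, by linearity of $\mom{\cdot}$, the output of the move is
\begin{equation}
m'(s)=\sum_tL_t\,m(s+t),\qquad0\le s\le4W^2.
\label{eq:apply}
\end{equation}
This reads $5W^2+1$ consecutive columns, and Lemma~\ref{lem:extend} provides them. We do not form $L$.

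\textbf{Applying the matrix pointwise.} Interpolate at the distinct points $2^s$ to find vectors
$g^{(0)},\dots,g^{(5W^2)}$ with $m(s)=\sum_i2^{is}g^{(i)}$ on all these columns. Then~\eqref{eq:apply} becomes
\[
m'(s)=\sum_{i=0}^{5W^2}2^{is}\,L(2^i)\,g^{(i)},
\]
which is an evaluation at the points $2^s$. The $O(W)$ scalar interpolations and evaluations cost $O(W^3\log^2W)$. It
remains to compute $L(\xi)g$ in $O(W\log^2W)$ operations for a real $\xi\ne0$ and an arbitrary vector $g$. By the
definition of $L$, this is the result of the recurrences above with $x=\xi$ and with $g_a$ in place of $h_{a,k}$. In
the rest of this proof, $p_i$ and $h_{a,i}$ denote the numbers so obtained.

\textbf{A climb at one point.} Here $q_a=\xi^au$. Let $Z=\prod_a(1+q_a)^{n_a}$, $E=\sum_{j\ge1}p_{k+j}u^j$ and
$\bar H_a=\sum_{j\ge0}h_{a,k+j}u^j$. The recurrences say
\[
(1+q_a)\bar H_a=g_a+E,\qquad(k+\theta_u)E=\sum_an_aq_a\bar H_a.
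\]
Eliminate $\bar H_a$ and use $\theta_uZ/Z=\sum_an_aq_a/(1+q_a)$. The result is
\begin{equation}
(k+\theta_u)\frac EZ=\frac1Z\sum_a\frac{n_ag_aq_a}{1+q_a}.
\label{eq:up}
\end{equation}
The series $E/Z$ has no constant term. Its coefficient of $u^j$, $j\ge1$, is that of the right side divided by $k+j$.
This gives $E$ modulo $u^{W+1}$, and so $p_{k+1},\dots,p_{k+W}$. The other outputs are
\[
[u^W]\,Q\bar H_a=g_a\,[u^W]\frac{Q}{1+q_a}+[u^W]\frac{QE}{1+q_a}.
\]

\textbf{A descent at one point.} Now put $q_a=\xi^{-a}u$, with $Z=\prod_a(1+q_a)^{n_a}$ as before. Let
$E=\sum_{j=0}^{W-1}p_{k-j}u^j$ and $\bar H_a=\sum_{j=0}^{W}h_{a,k-j}u^j$. The recurrences say
\[
(1+q_a)\bar H_a\equiv g_a+q_aE\pmod{u^{W+1}},\qquad(|n|-k+\theta_u)E\equiv\sum_an_a\bar H_a\pmod{u^W}.
\]
The same elimination gives
\begin{equation}
(|n|-k+\theta_u)\frac EZ\equiv\frac1Z\sum_a\frac{n_ag_a}{1+q_a}\pmod{u^W}.
\label{eq:down}
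\end{equation}
The divisors $|n|-k+j$ with $0\le j<W$ are nonzero, so this determines $E$. The outputs are
\[
h_{a,k-W}=g_a\,[u^W]\frac1{1+q_a}+\xi^{-a}\,[u^W]\frac{uE}{1+q_a}.
\]

\textbf{Running time at one point.} Write $q_a=\zeta^au$, where $\zeta=\xi^{\pm1}$. For any numbers $b_a$, the
coefficient of $u^j$ in $\sum_ab_a/(1+q_a)$ is $(-1)^j\sum_ab_a(\zeta^j)^a$. One multipoint evaluation gives these
coefficients for all $j\le W$. As $q_a/(1+q_a)=1-1/(1+q_a)$, this yields the sums in~\eqref{eq:up} and~\eqref{eq:down}.
It also yields $\theta_u\log Z$ and $\theta_u\log Q$, and hence $Z$ and $Q$ by exponentiation. Next, for any series
$V=\sum_jV_ju^j$ we have $[u^W]\,V/(1+q_a)=\sum_{j=0}^WV_{W-j}(-\zeta^a)^j$. One multipoint evaluation gives these
numbers for all $a$. What remains is a constant number of products and inverses modulo $u^{W+1}$. The total is
$O(W\log^2W)$.\qed

\subsection{The Route: Proof of Lemma~\ref{lem:route}}

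Let the \emph{node} $(\kappa,t)$ stand for the state at $(\kappa W,n^t)$. A start gives any node $(0,t)$. A climb leads
from $(\kappa,t)$ to $(\kappa+1,t)$ or to $(\kappa+1,t+1)$. A descent leads from a free node with $\kappa\ge1$ to
$(\kappa-1,t)$.

\textbf{Sharing climbs.} We first prove the following claim.
\begin{quote}
$(*)$ From the node $(\kappa-\ell,t_0)$, any $\mu\ge1$ nodes $(\kappa,t)$ with $t_0\le t\le t_0+\ell$ can be reached
with $O(\ell\log2\mu)$ climbs.
\end{quote}
For $\ell=0$ there is nothing to do. Otherwise let $\ell'=\lfloor\ell/2\rfloor$. Each of the nodes $(\kappa-\ell',t_0)$
and $(\kappa-\ell',t_0+\ell-\ell')$ is $\ell-\ell'$ climbs away. The intervals $[t_0,t_0+\ell']$ and
$[t_0+\ell-\ell',t_0+\ell]$ contain every required $t$, because $\ell-\ell'\le\ell'+1$. Assign each required node to
one interval that contains it. For each interval that received a node, climb to its starting node and recurse. At depth
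$i$ there are at most $\min(2^i,\mu)$ calls, each with at most $2\ell/2^i$ climbs. The total is at most
$2\ell\sum_{i\ge0}\min(1,\mu/2^i)=O(\ell\log2\mu)$, which proves $(*)$.

Now cut $\{0,\dots,T\}$ into intervals of $\kappa+1$ integers, the last possibly shorter. In each interval that holds a
required node, make a start at its left end and apply $(*)$ with $\ell=\kappa$. This gives a second claim.
\begin{quote}
$(**)$ Any set of nodes $(\kappa,t)$ with the same $\kappa$ and at most $\mu$ nodes per interval can be reached with
$O((T+\kappa+1)\log2\mu)$ moves.
\end{quote}
Put $\Lambda=W(W+1)$. If $\kappa^*\le(W+2)\Lambda$, then $(**)$ with $\mu=\kappa^*+1=O(W^3)$ proves the lemma. From now
on let $\kappa^*>(W+2)\Lambda$.

\textbf{A path of free nodes.} Define $\kappa(-1)=\kappa^*$. For $t=0,\dots,T$, begin with $\kappa=\kappa(t-1)$ and
lower $\kappa$ by one as long as $(\kappa,t)$ is not free. Call the result $\kappa(t)$. This procedure computes no
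states. It only evaluates~\eqref{eq:gamma}, in $O(W)$ operations per test by running sums.

During the procedure no $\gamma_a$ ever increases, and each lowering decreases every $\gamma_a$ by at least $W$. So a
given $\gamma_a$ lies in $[1,W^2]$ at no more than $W$ of the nodes where we lower. There are therefore at most
$\Lambda$ lowerings in all, and
\[
1\le\kappa^*-\Lambda\le\kappa(t)\le\kappa^*\qquad\text{for every }t.
\]
Suppose that $\kappa(t)<\kappa(t-1)$. Then some $\gamma_a$ lies in $[1,W^2]$ at $(\kappa(t-1),t)$. At the free node
$(\kappa(t),t)$ this $\gamma_a$ must be at most $0$, and it stays so for the rest of the procedure. Hence there are at
most $W+1$ such times $t$. Call these times and $t=0$ \emph{restarts}.

\textbf{Reaching the path.} There are at most $W+2$ restarts. By $(**)$, the nodes $(\kappa^*-\Lambda,t)$ for all
restarts $t$ take $O((T+\kappa^*+1)\log W)$ moves. Climbing from each of them to $(\kappa(t),t)$ takes at most
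$(W+2)\Lambda<\kappa^*$ further moves in total. At any other time $\kappa(t)=\kappa(t-1)$, and two moves suffice:
\[
(\kappa(t),t-1)\ \longrightarrow\ (\kappa(t)-1,t-1)\ \longrightarrow\ (\kappa(t),t).
\]
The descent is allowed, because $(\kappa(t-1),t-1)$ is free and $\kappa(t-1)\ge1$.

\textbf{From the path to the required nodes.} Begin at $t=0$ and let $\ell=\kappa^*-\kappa(t)\le\Lambda$. By $(*)$, the
node $(\kappa(t),t)$ gives all nodes $(\kappa^*,t')$ with $t\le t'\le\min(t+\ell,T)$ in $O(\ell\log W)$ climbs. Continue
at $t+\ell+1$ until $T$ is passed. This takes $O((T+\Lambda)\log W)$ climbs, and $\Lambda<\kappa^*$.\qed

\subsection{Proof of Proposition~\ref{prop:segment}}
\label{app:segment}

We update the statistics of $G_t$ as $t$ increases.

\textbf{The case $K\le5W$.} For every multiple $t$ of $K$ with $0\le t\le M$, compute $P_{G_t}$ modulo $u^{K+1}$ by
Lemma~\ref{lem:core}. Each row of its $(K,K)$-window is one convolution of a coefficient $[u^{K-j}]P_{G_t}$ with the
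sequence $\mom{x^\omega}$, $0\le\omega\le KW$. Lemma~\ref{lem:window}(b) then gives $Y(K,G_{t'})$ for
$t\le t'\le\min(t+K,M)$. The window for $t=0$ also holds $Y(k,G)=w(K-k,0)$. Each of the $\lfloor M/K\rfloor+1$ blocks
costs $O(WK^2\log(WK))$, so the total is $O((M+K)WK\log(WK))$. Here $K\le5B$ and $\log(WK)=O(\log W)$.

\textbf{The case $K>5W$.} Let $T=\lfloor M/W\rfloor$, and let $n^t$ be the core of $G_{tW}$. Adding a point raises at
most one entry of the core, by one. So Lemma~\ref{lem:route} applies, and we take $\kappa^*=\lfloor K/W\rfloor-5$.

From each state at $(\kappa^*W,n^t)$ make six climbs without changing the histogram. They return
$\mom{x^s[u^k]Z_{n^t}}$ for $0\le s\le4W^2$ and $\kappa^*W<k\le(\kappa^*+6)W$. This range of $k$ contains $[K-4W,K]$,
so we have the $(K,4W)$-window of $Z_{n^t}$. Lemmas~\ref{lem:core} and~\ref{lem:window}(a) turn it into the
$(K,W)$-window of $P_{G_{tW}}$. Lemma~\ref{lem:window}(b) gives $Y(K,G_{t'})$ for $tW\le t'\le\min(tW+W,M)$. These last
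steps cost $O(W^3\log W)$ per block.

For the numbers $Y(k,G)$, start at $(0,n^0)$ and make $\lceil K/W\rceil$ climbs without changing the histogram. Together
with $p_0=1$, they give the $(k,4W)$-window of $Z_{n^0}$ for $k=W,2W,\dots,\lceil K/W\rceil W$. Turn each into the
$(k,W)$-window of $P_G$ as before, and read off $Y(k-j,G)=w(j,0)$.

In all there are $O(\frac{M+K}{W}\log W)$ moves, each of cost $O(W^3\log^2W)$, and $O(\frac{M+K}W)$ windows. The total
is $O((M+K)W^2\log^3W)$. In both cases, every branch and every divisor depends only on $K$, $W$ and the levels.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

\textbf{Running time.} Apply Proposition~\ref{prop:segment} once with $G=\emptyset$ and the points $z_1,\dots,z_N$, and
once with $G=D$ and $M=0$. By~\eqref{eq:Y}, this gives all the numbers $X$ in Proposition~\ref{prop:grad}. Since
$K\le N$, that proposition gives the stated times.

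\textbf{Space.} The sum $\Psi$ splits into $O(N/B)$ terms, one for each block of points or rows in
Appendix~\ref{app:segment}. The states do not depend on the marks. Given the states, a term takes $O(WB^2\log W)$
operations on the marks of its block and the statistics of one prefix. We differentiate each term with respect to these
inputs as soon as it is computed, and then reuse the space.

The statistics involve $\delta_i$ through three sums of its level. By the chain rule, it remains to add up the
derivatives with respect to the statistics over all prefixes that contain $z_i$. For $K\le5W$ we process the blocks from
last to first and keep $O(W)$ running sums. For $K>5W$ we store $O(W)$ derivatives for each of the $O(N/W)$ blocks and
form suffix sums at the end.

States occur only for $K>5W$. A move needs $O(W^3\log W)$ space, and the climbs for $Y(k,D)$ keep only their last $O(W)$
rows. Run the recursion $(*)$ depth first. If $\kappa^*\le(W+2)\Lambda$, the route holds $O(\log W)$ states at a time.
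Otherwise, store the restart states and follow the path in the order of $t$, using each required node as it appears.
This holds $O(W+\log K)$ states. In this case $K>W^4$, so they occupy $O(W^4+W^3\log K)=O(K)$ numbers. The total space
is $O(N+WB^2\log W)$.\qed

\subsection{Proof of Corollary~\ref{cor:class}}

For soft labels put $r_j=a_j\mathbf{1}[y_j=y^{(\val)}]$. A nonempty set $C$ of at most $K$ points has the utility
$R(C)/A(C)$. By the first identity of~\eqref{eq:Y}, $X(k,e)=[\eps\eta\sigma^0]\,Y(k,D_e)$. Nothing else changes.

For hard labels, give $z_j$ the new level $W+1+a_j$ if it has the class of the query, and $W+1-a_j$ otherwise. There are
$2W+1$ levels, and a set of $k\le K$ points has utility $1$ exactly when its total level is at least $(W+1)k$. Put
$r_j=0$ and $\mom{x^\omega}_k=\mathbf{1}[\omega\ge(W+1)k]$. Then $X(k,e)=[\eta]\mom{[u^k]P_{D_e}}_k$. The algorithm in
the first case of Appendix~\ref{app:segment} is correct for every $K$ and every linear map $\mom{\cdot}$. With
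$\mom{\cdot}_K$ it gives all $X(K,e)$ in $O(NWK\log(WK))$ operations. The numbers $X(k,N)$ are read directly from $P_D$
modulo $u^{K+1}$, which Lemma~\ref{lem:core} computes within the same bound. Proposition~\ref{prop:grad} completes the
proof.\qed

\section{Proofs for Section~\ref{sec:runs}}

\begin{proof}[Proof of Theorem~\ref{thm:runs}]
For both utilities it suffices, by Proposition~\ref{prop:grad}, to compute all $Y(K,D_e)$ and all $Y(k,D)$. The latter
take $O(KWB\log^3W)$ operations by Proposition~\ref{prop:segment}. For the former, consider a run of $\ell$ points of
level $a$. Let $G$ be the set of the points before it, and let $G_t$ be $G$ with the first $t$ points of the run. If
$\ell\le K$, Proposition~\ref{prop:segment} gives all $Y(K,G_t)$ in $O(KWB\log^3W)$ operations.

Let $\ell>K$, and define
\[
f(t)=\mom{[u^K]\,P_G\,(1+q_a)^t}=\sum_{j=0}^{K}\binom tj\,\beta_j,\qquad\beta_j=\mom{[u^K]\,P_G\,q_a^j}.
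\]
Apply Proposition~\ref{prop:segment} to $G$ and $K$ artificial points of level $a$ with $r=\delta=0$. This gives
$f(0),\dots,f(K)$ in $O(KWB\log^3W)$ operations. The binomial sum says that
\[
\sum_{t\ge0}f(t)\frac{z^t}{t!}=\exp(z)\sum_{j=0}^K\beta_j\frac{z^j}{j!}.
\]
One product with $\exp(-z)$ modulo $z^{K+1}$ therefore recovers the polynomial on the right. Multiply this polynomial by
the first $\ell+1$ terms of $\exp(z)$, cut into pieces of length $K$. This gives $f(0),\dots,f(\ell)$ in
$O(\ell\log2K)$ operations.

Let $\lambda_i(t)$ be the $i$-th elementary symmetric polynomial in the numbers $\rho_j-1$ of the first $t$ points of
the run. For $i\le3$ these are updated in $O(1)$ operations per point. By~\eqref{eq:level} and $q_a=(1+q_a)-1$,
\[
Y(K,G_t)=\sum_{i=0}^{\min(3,t)}\lambda_i(t)\sum_{j=0}^{i}(-1)^j\binom ij\,f(t-j),
\]
which takes $O(1)$ operations for each $t$.

Summing over the $J$ runs gives $O(N\log2K+JKWB\log^3W)$ operations, in a sequence that does not depend on the marks.
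Proposition~\ref{prop:grad} gives the same bound for the values. Monotone weights have $J\le W$.
\end{proof}

\end{document}
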